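# Exceptional Weights in the Multiplier Rule for Hartley Proper Efficiency with Locally Lipschitz Set-Valued Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach's multiplier rule for Hartley proper efficiency concerns finite-dimensional problems whose data are locally Lipschitz maps with convex compact values. It assumes that the Clarke subdifferentials of their support functions have closed graphs. We keep this assumption for the constraint, drop it for the objective $F$, and ask for how many weights the unchanged rule can fail. With two objectives, it can fail only where a boundary supporting weight lies in a countable set determined by $F$. With more objectives, the same holds for a set of the first category. However, for three or more objectives and an ordering cone with nonempty interior, the rule can fail for almost every weight, at points where a $C^1$ hypersurface supports the image. For three objectives, almost every weight is a multiplier wherever it is normal to a supporting surface of class $C^{1,\alpha}$, $\alpha>0$.

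**Key words:** Clarke subdifferential, density theorem, Nikodym set, proper efficiency, set-valued map, support function.

## 1. Introduction

Support functions allow optimality conditions for convex-valued maps to be written with subdifferentials of real-valued functions. Dien [6,7] developed this approach for inclusion constraints, and it remains in use (see [9]). Sach [14] applied it to the proper efficiency of Hartley [11] with a set-valued objective. His theorem assumes that the subdifferential of each support function has a closed graph, jointly in the multiplier and the point. This is automatic for single-valued maps, but not for set-valued ones. Rules written with coderivatives [1,17] need no such assumption, but they use different objects and do not say when Sach's inclusion itself holds.

In this paper we fix an arbitrary locally Lipschitz objective $F$ with convex compact values and ask: *for how many weights can Sach's inclusion be false?* A weight is a strictly positive functional, up to a positive factor. To describe the answer, consider properly efficient points $(x_0,y_0)$ at which a single weight supports $F(x_0)$, and call that weight exceptional if the inclusion fails. (Theorem 4.1 also covers corners.) The closedness assumption on the constraint is kept throughout.

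(i) The exceptional weights form a set of the first category. For two objectives they form a countable set (Theorem 4.1).

(ii) Suppose that the ordering cone has nonempty interior. For two objectives, any countable set of weights can be exceptional. For three or more objectives, almost all weights can be exceptional, with respect to any prescribed finite Borel measure. This happens at points where a $C^1$ hypersurface supports the image (Theorem 5.1).

(iii) For three objectives, the weights that are exceptional at points with a supporting surface of class $C^{1,\alpha}$ form a Lebesgue null set (Theorem 4.2).

We know of no earlier result on the size of these sets. Our necessary conditions come from a fixed point argument of the kind used by Fan [8] and, for multiplier rules, by Halkin [10]. The examples use the sets of Nikodym [12], in a form that follows from a theorem of Csörnyei [5]. Statement (iii) rests on a density theorem which says, roughly, that the access lines of a planar Nikodym set cannot be thickened to cusps of polynomial width. We prove it by summing Córdoba's $L^2$ argument [4] over all scales. For recent work on Nikodym maximal functions see [2,13].

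The rest of this section fixes the notation. The spaces $X,Y,Z$ are Euclidean, $m=\dim Y\geqslant2$, and $B$ is the closed unit ball. The cone $D\subset Y$ is closed, convex, pointed and different from $\{0\}$. The cone $E\subset Z$ is closed and convex, and $C\subset X$ is closed. The maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ are locally Lipschitz, with nonempty convex compact values. Problem (P) is
$$\text{minimize } F(x)\quad\text{subject to } x\in Q:=\{x\in C: G(x)\cap-E\neq\emptyset\}.$$
We put $c_F(\zeta,x)=\min\{\langle\zeta,y\rangle:y\in F(x)\}$ and define $c_G$ likewise. The symbols $\partial$, $N_C$ and $\rho_C$ denote the Clarke subdifferential in $x$, the Clarke normal cone and the distance to $C$ (see [3]). The dual cones are $D^+$ and $E^+$, and $D^{+i}$ consists of the functionals that are positive on $D\setminus\{0\}$. **We always assume that the map**
$$(\mu,x)\in E^+\times X\longmapsto\partial c_G(\mu,x)\tag{1.1}$$
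**is closed.**

Let $x_0\in Q$ and $y_0\in F(x_0)$. The point $(x_0,y_0)$ is *Hartley properly efficient* if $(F(Q)-y_0)\cap-D=\{0\}$ and there is $b>0$ with the following property. Whenever $y\in F(Q)$ and a unit vector $\zeta\in D^+$ satisfy $\langle\zeta,y-y_0\rangle<0$, some unit vector $\tilde\zeta\in D^+$ satisfies $\langle\zeta,y_0-y\rangle\leqslant b\langle\tilde\zeta,y-y_0\rangle$.

LEMMA 1.1 (see [14, Lemma 2.1, Theorem 2.1 and (2.5)]). *Each of the following conditions is equivalent to the Hartley proper efficiency of $(x_0,y_0)$:*

*(a) $-D\cap\operatorname{cl}\operatorname{cone}[F(Q)+D-y_0]=\{0\}$.*

*(b) There are $\hat\zeta\in D^{+i}$ and $b>0$ such that for each $x\in Q$ some $\zeta\in\hat\zeta+b(D^+\cap B)$ satisfies $c_F(\zeta,x)\geqslant\langle\zeta,y_0\rangle$.*

Put
$$D_0^{+i}=\{\zeta\in D^{+i}:c_F(\zeta,x_0)=\langle\zeta,y_0\rangle\},\qquad E_0^+=\{\mu\in E^+:c_G(\mu,x_0)=0\}.$$
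We say that *the rule holds* at $(x_0,y_0)$ if there are $k\geqslant1$, $\zeta_1,\dots,\zeta_k\in D_0^{+i}$, $\mu\in E_0^+$ and $\alpha_0\geqslant0$ such that $\alpha_0+\|\mu\|\neq0$ and
$$0\in\alpha_0\sum_{j=1}^k\partial c_F(\zeta_j,x_0)+\partial c_G(\mu,x_0)+N_C(x_0).\tag{1.2}$$
By [14, Theorem 4.1], it holds at every Hartley properly efficient point if $(\zeta,x)\mapsto\partial c_F(\zeta,x)$ is closed on $D^+\times X$. We never make this assumption.

Fix a unit vector $d\in D$, taken in $\operatorname{int}D$ when this is nonempty. Write $Y=\mathbb R^{m-1}\times\mathbb R$ with $d=(0,1)$, and put $\zeta_\theta=(\theta,1)$. The rays of $D^{+i}$ correspond bijectively to the points of the nonempty open convex set
$$\Omega=\{\theta\in\mathbb R^{m-1}:\zeta_\theta\in D^{+i}\},$$
which we call *weights*. The *supporting weights* at $(x_0,y_0)$ are those in the closed convex set
$$W=W(x_0,y_0)=\{\theta\in\mathbb R^{m-1}:c_F(\zeta_\theta,x_0)=\langle\zeta_\theta,y_0\rangle\}.$$
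A weight $\theta\in W\cap\Omega$ is a *multiplier* if the rule holds with $k=1$ and $\zeta_1=\zeta_\theta$.

Finally, $\theta\in\Omega$ is a *Hölder normal* at $y_0$ if, for some $\alpha\in(0,1]$ and $b>0$,
$$\langle\zeta_\theta,y-y_0\rangle\geqslant-b\|y-y_0\|^{1+\alpha}\quad\forall y\in F(Q).\tag{1.3}$$
This is the case if, near $y_0$, the set $F(Q)$ lies on one side of a $C^{1,\alpha}$ hypersurface through $y_0$, and $\zeta_\theta$ is the normal pointing to that side.

## 2. A Minimax Reduction

Our proofs of necessary conditions have three steps.

(i) We replace (P) by an unconstrained minimax problem.

(ii) We show that a supporting weight which is not a multiplier belongs to one of countably many closed sets on which uniform descent is possible.

(iii) We show that, when the rule fails, one of these sets has holes near a supporting weight.

This section contains the first two steps. Fix $x_0\in Q$ and $y_0\in F(x_0)$, and put
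$$c(\theta,x)=c_F(\zeta_\theta,x)-\langle\zeta_\theta,y_0\rangle.$$
This function is concave in $\theta$. We have $c(\cdot,x_0)\leqslant0$, with equality exactly on $W$.

LEMMA 2.1. *In each of the following situations there are a convex compact set $\Theta\subset\Omega$ and a function $\pi$, of the form indicated, such that*
$$f(x):=\max_{\theta\in\Theta}[c(\theta,x)-\pi(\theta)]\geqslant0\quad\text{for all }x\in Q\text{ near }x_0.$$

*(a) The point $(x_0,y_0)$ is Hartley properly efficient. Then $\pi=0$ and $W\cap\operatorname{int}\Theta\neq\emptyset$.*

*(b) The weight $\theta_0$ is a Hölder normal at $y_0$. Then $\theta_0\in W$, the set $\Theta$ is a ball centred at $\theta_0$, and $\pi(\theta)=a\|\theta-\theta_0\|^q$ with $a>0$ and $q\geqslant2$.*

*Proof.* (a) The vectors $\zeta$ in Lemma 1.1(b) are positive multiples of vectors $\zeta_\theta$ with $\theta$ in a compact subset of $\Omega$. Let $\Theta\subset\Omega$ be a convex compact neighbourhood of this subset. Taking $x=x_0$ gives a point of $W\cap\operatorname{int}\Theta$.

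(b) We may assume that $y_0=0$. Fix a closed ball $\Theta\subset\Omega$ centred at $\theta_0$. By (1.3), the nonempty open convex set
$$H=\{y:\langle\zeta_{\theta_0},y\rangle+b\|y\|^{1+\alpha}<0\}$$
misses $F(Q)$. So for $x\in Q$ there is a unit vector $\zeta$ with $c_F(\zeta,x)\geqslant\langle\zeta,y\rangle$ for all $y\in\operatorname{cl}H$.

Put $n=\zeta_{\theta_0}/\|\zeta_{\theta_0}\|$ and $\delta=\|\zeta-n\|$. If $\delta>0$, the unit vector $e=(\zeta-n)/\delta$ satisfies $\langle\zeta,e\rangle=-\langle n,e\rangle=\delta/2$, and hence $(\delta/2b)^{1/\alpha}e\in\operatorname{cl}H$. Since also $0\in\operatorname{cl}H$, in all cases
$$c_F(\zeta,x)\geqslant a'\delta^q,\qquad q=1+1/\alpha,$$
with a constant $a'>0$. Near $x_0$ the left side is at most a constant times $\|x-x_0\|$, so $\delta\to0$ as $x\to x_0$. Thus, for $x$ near $x_0$, we have $\zeta=\zeta_\theta/\|\zeta_\theta\|$ with $\theta\in\Theta$ and $\|\theta-\theta_0\|\leqslant\mathrm{const}\cdot\delta$. This proves the inequality. Taking $x=x_0$ gives $\theta_0\in W$. □

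As in [14], condition (CQ) means that $0\notin\partial c_G(\mu,x_0)+N_C(x_0)$ for all $\mu\in E_0^+\setminus\{0\}$. If it fails, every supporting weight is a multiplier, with $\alpha_0=0$.

THEOREM 2.1. *Assume (CQ) and one of the situations of Lemma 2.1. For $\kappa>0$ put $M=E^+\cap\kappa B$, $\Lambda=\Theta\times M$ and*
$$\varphi(\theta,\mu,x)=c(\theta,x)-\pi(\theta)+c_G(\mu,x)+\kappa\rho_C(x).$$
*There are $\kappa>0$ and a closed ball $V$ about $x_0$ such that every continuous map $x(\cdot):\Lambda\to V$ satisfies $\varphi(\lambda,x(\lambda))\geqslant0$ for some $\lambda\in\Lambda$.*

*Proof.* We begin with a standard error bound (compare [7]). Put $g(x)=\max\{c_G(\mu,x):\mu\in E^+\cap B\}$. Then $g\geqslant0$ and, by separation, $Q=\{x\in C:g(x)=0\}$. Since (1.1) is closed, $\partial g(x)$ lies in the convex hull of the sets $\partial c_G(\mu,x)$ with $\mu$ a maximizer [14, Lemma 3.1]. If $g(x)>0$, every maximizer has norm one, so by concavity there is only one.

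Suppose that $x_n\in C$, $x_n\to x_0$ and $\rho_Q(x_n)>ng(x_n)$. Ekeland's principle gives $x_n'\in C$ with $\|x_n'-x_n\|\leqslant\rho_Q(x_n)/2$ that minimizes $g+(2/n)\|\cdot-x_n'\|$ on $C$. Then $x_n'\to x_0$ and $g(x_n')>0$. Hence, for a constant $\beta$ and some unit vectors $\mu_n\in E^+$,
$$c_G(\mu_n,x_n')>0,\qquad 0\in\partial c_G(\mu_n,x_n')+\beta\partial\rho_C(x_n')+(2/n)B.$$
In the limit this contradicts (CQ). So $\rho_Q\leqslant\mathrm{const}\cdot g$ on $C$ near $x_0$, and therefore $\rho_Q\leqslant\mathrm{const}\cdot(g+\rho_C)$ near $x_0$.

The function $f$ is locally Lipschitz and is nonnegative on $Q$ near $x_0$. For suitable $\kappa$ and $V$ we thus have
$$\max_{\lambda\in\Lambda}\varphi(\lambda,x)=f(x)+\kappa g(x)+\kappa\rho_C(x)\geqslant0\quad\forall x\in V.$$
As $\varphi$ is continuous, and concave in $\lambda$, Kakutani's theorem gives a fixed point of $\lambda\mapsto\operatorname{argmax}_\Lambda\varphi(\cdot,x(\lambda))$. This point has the required property. □

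For an open ball $O\subset X$ with rational centre and radius, and a polytope $P\subset X$ with rational vertices, put
$$A(O,P)=\Big\{\theta:\ c_F(\zeta_\theta,x')-c_F(\zeta_\theta,x)\leqslant\max_{\xi\in P}\langle\xi,x'-x\rangle\ \ \forall x,x'\in O\Big\}.$$
These closed sets form a countable family $\mathcal A$. It is determined by $F$, and does not depend on the constraints or on $(x_0,y_0)$.

LEMMA 2.2. *In the setting of Theorem 2.1, suppose that $\theta_0\in W\cap\Theta$ is not a multiplier. Then there are a set $A\in\mathcal A$ containing $\theta_0$ and a continuous map $v:M\to X$ with the following properties.*

*(a) There are a neighbourhood $M_1$ of $M_0:=M\cap E_0^+$ in $M$ and a ball $O'$ about $x_0$ such that*
$$\varphi(\theta,\mu,x+sv(\mu))\leqslant\varphi(\theta,\mu,x)-s\tag{2.1}$$
*whenever $\theta\in A\cap\Theta$, $\mu\in M_1$, $s\geqslant0$ and $x,\,x+sv(\mu)\in O'$.*

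*(b) There is $t_0>0$ such that $x_0+tv(\mu)\in V$ and*
$$\varphi(\theta,\mu,x_0+tv(\mu))\leqslant-t\tag{2.2}$$
*whenever $\theta\in A\cap\Theta$, $\mu\in M$ and $0\leqslant t\leqslant t_0$.*

*Proof.* The map $\Gamma(\mu,x)=\partial c_G(\mu,x)+\kappa\partial\rho_C(x)$ is upper semicontinuous, with convex compact values. Since $\theta_0$ is not a multiplier, the compact set $-\Gamma(M_0\times\{x_0\})$ misses $\partial c_F(\zeta_{\theta_0},x_0)$. Choose a rational polytope $P$ that misses the first set and contains the second in its interior. By upper semicontinuity of $\partial c_F(\zeta_{\theta_0},\cdot)$ and the mean value theorem, $\theta_0\in A:=A(O,P)$ for some $O\ni x_0$.

For each $\mu\in M_0$, separation gives $v_\mu$ such that $\langle\xi,v_\mu\rangle<-1$ for all $\xi\in P+\Gamma(\mu',x)$ and all $(\mu',x)$ near $(\mu,x_0)$. A partition of unity combines finitely many of these vectors into a continuous map $v$ such that
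$$\langle\xi,v(\mu)\rangle<-1\quad\forall\xi\in P+\Gamma(\mu,x),\ \mu\in M_1,\ x\in O',$$
for some relatively open $M_1\supset M_0$ and some ball $O'\subset O$ about $x_0$. The definition of $A$ and the mean value theorem give (2.1).

For $\mu\in M_1$, (2.2) follows from (2.1) and $\varphi(\cdot,x_0)\leqslant0$. On the compact set $M\setminus M_1$ the function $c_G(\cdot,x_0)$ has a negative upper bound, so (2.2) also holds there for small $t$. □

## 3. A Density Theorem in the Plane

This section prepares step (iii) for three objectives. We write $|S|$ for area and $\operatorname{len}$ for one-dimensional measure. In the next theorem the null set is the same for all functions $\ell$. The sets $S_t$ may therefore be chosen separately at each point, with unbounded eccentricity and arbitrary directions.

THEOREM 3.1. *Let $A\subset\mathbb R^2$ be closed. Almost every $p\in A$ has the following property. If $\ell:\mathbb R^2\to\mathbb R$ is convex, $\ell(p)=0$, and $\ell(\theta)\geqslant a\|\theta-p\|^q$ near $p$ for some $a,q>0$, then the sets $S_t=\{\ell\leqslant t\}$ satisfy*
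$$\limsup_{t\downarrow0}\frac{|S_t\cap A|}{|S_t|}=1.$$

*Proof.* For an integer $n\geqslant2$ consider the pairs $(p,\ell)$ such that:

- $p\in A\cap nB$;
- $\ell$ is convex and $n$-Lipschitz on $n^{-1}B$, with $\ell(0)=0$ and $\ell(\eta)\geqslant\|\eta\|^n$;
- the sets $S_t=p+\{\ell\leqslant t\}$ satisfy $|S_t\setminus A|\geqslant|S_t|/n$ for $0<t\leqslant n^{-n}$.

Every point without the stated property occurs in such a pair for some $n$. For fixed $n$ the pairs form a compact set, by the Arzelà–Ascoli theorem and because the sets $\{\ell=t\}$ are null. So the points $p$ that occur form a compact set $K$, and we can choose $\ell$ as a Borel function of $p\in K$. Suppose that $|K|>0$.

Write points of the plane as $(s,h)$, and put $K_h=\{s:(s,h)\in K\}$. After a translation, $h=0$ is a Lebesgue point of $h\mapsto1_{K_h}\in L^1(\mathbb R)$, and $I:=K_0$ has positive length. We identify $p\in I$ with $(p,0)$.

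The set $S_t$ lies between the discs about $p$ of radii $t/n$ and $t^{1/n}$, and the maximum of $|h|$ on $S_t$ is continuous in $t$. For all $j\geqslant j_0$, with $j_0$ depending only on $n$, let $T_j(p)$ be the smallest $S_t$ for which this maximum is $2^{-j}$. The corresponding $t$ satisfies $2^{-nj}\leqslant t\leqslant n2^{-j}$, and $T_{j+1}(p)\subset T_j(p)$. If $w_j(p)$ is the length of the longest horizontal chord of $T_j(p)$, then
$$w_j(p)\geqslant2^{-nj}/n,\qquad|T_j(p)|\geqslant2^{-j-1}w_j(p).\tag{3.1}$$

Join $p$ to a point $z\in T_j(p)$ with $|h|=2^{-j}$, by the line $s=p+b_j(p)h$. We claim that
$$|s-p-b_j(p)h|\leqslant2w_j(p)\quad\forall(s,h)\in T_j(p).\tag{3.2}$$
If $(s,h)$ is on the same side of the axis $h=0$ as $z$, it shares a horizontal chord with a point of $[p,z]$. Otherwise the segment from $(s,h)$ to $z$ crosses the axis within $w_j(p)$ of $p$, and at the crossing point the left side of (3.2) is at least half of its value at $(s,h)$. This proves the claim.

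Define
$$f_j=\int_I\frac{1_{T_j(p)}}{|T_j(p)|}\,dp.$$
We estimate $\|f_j\|_2$ from both sides.

(i) *Lower bound.* The function $f_j$ vanishes outside
$$U_j=\{(s,h):|h|\leqslant2^{-j},\ \rho_I(s)\leqslant(n2^{-j})^{1/n}\}.$$
Since $I$ is compact and $0$ is a Lebesgue point, $|U_j\setminus A|\leqslant|U_j\setminus K|=o(2^{-j})$. But the integral of $f_j$ over $U_j\setminus A$ is at least $\operatorname{len}(I)/n$. The Cauchy–Schwarz inequality gives
$$2^{-j}\|f_j\|_2^2\to\infty.\tag{3.3}$$

(ii) *Upper bound.* We have
$$2^{-j}\|f_j\|_2^2=\iint_{I\times I}e_j\,dp\,dp',\qquad e_j(p,p')=\frac{2^{-j}|T_j(p)\cap T_j(p')|}{|T_j(p)|\,|T_j(p')|}.$$
Put $r=|p-p'|$ and $\bar w_j=\max\{w_j(p),w_j(p')\}$. Call the pair *far at level $j$* if $r>8\bar w_j$. By (3.1), $e_j\leqslant2/\bar w_j$. By symmetry, the pairs that are not far contribute at most $64\operatorname{len}(I)$ at each level.

Fix $J$ and a pair $(p,p')$. Let $i\leqslant J$ be the last level, if there is one, at which the pair is far and $T_i(p)\cap T_i(p')\neq\emptyset$. A point of this intersection has $|h|\leqslant2^{-i}$, and it belongs to $T_j(p)\cap T_j(p')$ for all $j\leqslant i$. At every far level $j\leqslant i$, (3.2) therefore gives
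$$|b_j(p)-b_j(p')|\geqslant2^{i-1}r.$$
The two strips (3.2) meet in a set of area $16w_j(p)w_j(p')/|b_j(p)-b_j(p')|$. With (3.1) this yields $e_j\leqslant128\cdot2^{j-i}/r$. Hence the sum of $e_j(p,p')$ over all far levels $j\leqslant J$ is at most $256/r$. There are no such levels unless $r\geqslant2^{-nJ}/n$. Integrating, we obtain
$$\sum_{j=j_0}^J2^{-j}\|f_j\|_2^2=O(J),$$
which contradicts (3.3). So $|K|=0$ for every $n$. □

## 4. Exceptional Weights in Vector Set-Valued Optimization Problems

We now carry out step (iii). The exceptional sets below are built from $\mathcal A$. They serve simultaneously for all points and for all constraints for which (1.1) is closed.

We use the following case of a theorem of Uspenskij [16]: if $T$ is a finite-dimensional compact metric space, and $U\subset T\times X$ is open and has nonempty contractible fibres over $T$, then $U$ contains the graph of a continuous map $T\to X$.

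THEOREM 4.1. *For every $F$ there is a set $\mathcal E\subset\mathbb R^{m-1}$ of the first category, countable if $m=2$, with the following property. If $(x_0,y_0)$ is a Hartley properly efficient point of (P) and*
$$\Omega\cap\operatorname{bd}W(x_0,y_0)\cap\mathcal E=\emptyset,$$
*then a multiplier exists at $(x_0,y_0)$. In particular, if the rule fails at a Hartley properly efficient point with $W=\{\theta_0\}$, then $\theta_0\in\mathcal E$.*

*Proof.* For $m\geqslant3$ let $\mathcal E$ be the union of the boundaries of the sets $A\in\mathcal A$. For $m=2$ let it consist of the endpoints of the components of the sets $\mathbb R\setminus A$, $A\in\mathcal A$.

Suppose that no multiplier exists. By Lemma 2.1(a), $W\cap\Omega\neq\emptyset$, so (CQ) holds. Thus Theorem 2.1 applies with $\pi=0$, and Lemma 2.2 applies to every point of $W\cap\Theta$.

(i) *The case $m=2$, $W=\{\theta_0\}$.* Take $A$, $v$ and $t_0$ from Lemma 2.2, and put
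$$h(\theta,t)=\max_{\mu\in M}\varphi(\theta,\mu,x_0+tv(\mu)).$$
This function is continuous. It is negative on $(A\cap\Theta)\times(0,t_0]$, and $h(\theta,0)<0$ for $\theta\neq\theta_0$.

Since $\theta_0\notin\mathcal E$, the set $A$ accumulates at $\theta_0\in\operatorname{int}\Theta$ from both sides. Choose $\theta^-<\theta_0<\theta^+$ in $A\cap\Theta$ with $h(\cdot,t_0)<0$ on $[\theta^-,\theta^+]$. Next choose $t_1\in(0,t_0)$ with $h(\cdot,t_1)<0$ on $\Theta\setminus(\theta^-,\theta^+)$. Finally choose $\delta>0$ such that $h(\theta,t)<0$ whenever $t\in[t_1,t_0]$ and $\theta\in\Theta$ is within $\delta$ of $\theta^-$ or $\theta^+$.

Let $t(\cdot):\Theta\to[t_1,t_0]$ be continuous, equal to $t_0$ on $[\theta^-,\theta^+]$ and to $t_1$ outside $[\theta^--\delta,\theta^++\delta]$. Then $h(\theta,t(\theta))<0$ on $\Theta$. So the map $(\theta,\mu)\mapsto x_0+t(\theta)v(\mu)$ contradicts Theorem 2.1.

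(ii) *All other cases.* Fix $\theta_0\in W\cap\Theta$ and take $A$ and $v$ from Lemma 2.2. We claim that for every sequence $\theta_n\to\theta_0$ in $\Theta$ there are $\theta_n'\to\theta_0$ in $A\cap\Theta$ and $\varepsilon_n\to0$ such that, for large $n$,
$$c(\theta_n,x)\leqslant c(\theta_n',x)+\varepsilon_n\|x-x_0\|\quad\forall x\in V.\tag{4.1}$$

It suffices to have $\theta_n'=(1-r_n)\theta_n+r_n\theta_n^*$, where $0\leqslant r_n\to0$ and $\theta_n',\theta_n^*$ lie in a bounded part of $W$. Indeed, concavity then gives
$$c(\theta_n,x)\leqslant c(\theta_n',x)+\frac{r_n}{1-r_n}\,[c(\theta_n',x)-c(\theta_n^*,x)],$$
and $|c(\theta,x)|\leqslant\mathrm{const}\cdot\|x-x_0\|$ for bounded $\theta\in W$. There are three possibilities.

- If $\theta_0\in\operatorname{int}W$, take $\theta_n'=\theta_0$, and take $\theta_n^*$ at a fixed small distance from $\theta_0$, opposite to $\theta_n$.
- If $\theta_0\in\operatorname{bd}W$ and $m\geqslant3$, then $\theta_0\in\operatorname{int}A$, and (4.1) is trivial with $\theta_n'=\theta_n$.
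- If $\theta_0\in\operatorname{bd}W$ and $m=2$, then $W\cap\Theta$ is a nondegenerate interval with, say, left endpoint $\theta_0$. Let $\theta_n^*$ be its right endpoint, and let $\theta_n'$ be the least point of $A$ not below $\max\{\theta_n,\theta_0\}$. Then $\theta_n'\to\theta_0$ because $\theta_0\notin\mathcal E$.

This proves the claim.

The zero set of $\varphi(\cdot,x_0)\leqslant0$ in $\Lambda$ is $\Lambda_0=(W\cap\Theta)\times M_0$. For $\lambda\in\Lambda_0$ and $w\in X$ put
$$u(\lambda,w)=\limsup_{\Lambda\ni\lambda'\to\lambda,\ t\downarrow0}t^{-1}\varphi(\lambda',x_0+tw),$$
where $\lambda'=\lambda$ is allowed. This function is finite, upper semicontinuous in $\lambda$, and uniformly Lipschitz in $w$. Hence $U=\{u<0\}$ is open in $\Lambda_0\times X$.

Let $\lambda=(\theta_0,\mu_0)\in\Lambda_0$, $\bar v=v(\mu_0)$ and $s\geqslant0$. If $(\theta_n,\mu_n)\to\lambda$ in $\Lambda$ and $t_n\downarrow0$, then (4.1), the continuity of $v$ and (2.1) give
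$$\varphi(\theta_n,\mu_n,x_0+t_n(w+s\bar v))\leqslant\varphi(\theta_n',\mu_n,x_0+t_nw)-st_n+o(t_n).$$
Thus $u(\lambda,w+s\bar v)\leqslant u(\lambda,w)-s$ for all $w$. It follows that $u(\lambda,\cdot)$ has exactly one zero on each line parallel to $\bar v$, and that this zero is a Lipschitz function of the line. So the fibre of $U$ over $\lambda$ is homeomorphic to an open half-space.

Uspenskij's theorem now gives a continuous map $w:\Lambda_0\to X$ with $u(\lambda,w(\lambda))<0$. Extend it continuously to $\Lambda$. For small $t_n\downarrow0$, Theorem 2.1 gives $\lambda_n$ with $\varphi(\lambda_n,x_0+t_nw(\lambda_n))\geqslant0$. Any cluster point $\lambda$ of $(\lambda_n)$ belongs to $\Lambda_0$ and satisfies $u(\lambda,w(\lambda))\geqslant0$. This is a contradiction. □

COROLLARY 4.1. *If $(x_0,y_0)$ is Hartley properly efficient and $F(x_0)\subset y_0+D$, then a multiplier exists at $(x_0,y_0)$.*

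*Proof.* Here $\Omega\subset W$, so $\Omega\cap\operatorname{bd}W=\emptyset$. □

REMARK 4.1. For single-valued $F$, Corollary 4.1 is the necessity part of [14, Theorem 4.3].

THEOREM 4.2. *Let $m=3$. For every $F$ there is a Lebesgue null set $\mathcal E'\subset\mathbb R^2$ with the following property. If $x_0\in Q$, $y_0\in F(x_0)$, and $\theta_0\notin\mathcal E'$ is a Hölder normal at $y_0$, then $\theta_0$ is a multiplier at $(x_0,y_0)$.*

*Proof.* Let $\mathcal E'$ be the union of the null sets given by Theorem 3.1 for $A\in\mathcal A$. By Lemma 2.1(b), $\theta_0\in W$. Suppose that it is not a multiplier. Then (CQ) holds, and we can take $A$, $v$ and $t_0$ from Lemma 2.2. The convex function $\ell=\pi-c(\cdot,x_0)$ vanishes at $\theta_0$ and satisfies $\ell(\theta)\geqslant a\|\theta-\theta_0\|^q$. Choose $L\geqslant1$ such that
$$|\varphi(\theta,\mu,x_0+tv(\mu))+\ell(\theta)-c_G(\mu,x_0)|\leqslant Lt\quad\text{on }\Lambda\times[0,t_0].\tag{4.2}$$

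Let $t>0$ be so small that $t\leqslant t_0$ and $S:=\{\ell\leqslant Lt\}\subset\Theta$. By Theorem 2.1 there is $(\theta_t,\mu_t)\in\Lambda$ such that the concave function
$$\chi(\theta)=\varphi(\theta,\mu_t,x_0+tv(\mu_t))$$
is nonnegative at $\theta_t$. Since $\ell\geqslant0$ and $c_G(\mu_t,x_0)\leqslant0$, (4.2) gives $\theta_t\in S$ and $c_G(\mu_t,x_0)\geqslant-Lt$. By (4.2) again, $\chi\geqslant-3Lt$ on $S$.

Put $\delta=1/(4L)$. By concavity, $\chi\geqslant-3t/4$ on the subset $(1-\delta)\theta_t+\delta S$ of $S$. By (2.2), this subset misses $A$. Therefore $|S\cap A|\leqslant(1-\delta^2)|S|$ for all small $t$. As $\theta_0\in A$, this means that $\theta_0\in\mathcal E'$, a contradiction. □

## 5. Examples

We first describe a map with one exceptional point. We then assemble many copies of it into a single objective.

EXAMPLE 5.1. Put $\varepsilon=1/200$ and $t_n=8^{-n}$ for $n\geqslant1$. Let $(\sigma_n)$ be a nonincreasing sequence with
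$$\sigma_1=\tfrac12,\qquad\sigma_{n+1}\geqslant\sigma_n/2,\qquad\sigma_n\to0.\tag{5.1}$$
For $\eta=(\sigma,\tau)\in\mathbb R\times\mathbb R^{m-2}$ put $\|\eta\|_n=|\sigma|/\sigma_n+2^n\|\tau\|$. Let $B_n^*$ be the dual unit ball, so that $B_n^*\subset2^{n+1}B$. Let $b_n(s)$ equal $0$ for $s\leqslant t_{n+1}$ and $1/2$ for $s\geqslant t_n$, and be affine in between. With $e_1$ the first unit vector of $\mathbb R^{m-1}$, define
$$\Phi(s)=-\varepsilon sd+\sum_{n\geqslant1}t_n\operatorname{co}\Big[(B_n^*\times\{1\})\cup\{(b_n(s)e_1/\sigma_n,\,0)\}\Big],\qquad s\in\mathbb R.$$
The series converges uniformly, and its sum is a uniformly bounded convex compact set.

At $\zeta=(\eta,r)$, the $n$th summand contributes
$$t_n\min\{r-\|\eta\|_n,\ b_n(s)\sigma/\sigma_n\}\tag{5.2}$$
to $c_\Phi(\zeta,s)$. If $\|\eta\|_n\geqslant2r$, the first entry is the minimum, so (5.2) does not depend on $s$. Otherwise (5.2) varies only on $[t_{n+1},t_n]$, where $t_nb_n'=4/7$, at a rate of at most $2|r|$. Hence $\Phi$ is Lipschitz.

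The function $\psi(\eta,s)=c_\Phi(\zeta_\eta,s)$ has the following properties.

(a) We have $0\in\Phi(0)$, $\psi(0,s)=-\varepsilon s$, and $\psi(\eta,0)<0$ for $\eta\neq0$. This follows from (5.2), since $\|\eta\|_n\to\infty$ for $\eta\neq0$.

(b) If $s\in[t_{n+1},t_n]$, then $\psi(\sigma_{n+1}e_1/2,s)\geqslant\varepsilon t_n$. Indeed, the first $n$ terms are nonnegative, and term $n+1$ equals $t_{n+1}/4$. Term $n+1+i$ is at least $-t_{n+1}8^{-i}2^{i-1}$. So the series is at least $t_{n+1}(\frac14-\frac16)=t_n/96>2\varepsilon t_n$.

(c) The function $s\mapsto\psi(\eta,s)+\varepsilon s/2$ is nonincreasing on $(-\infty,0]$. It is also nonincreasing on $[t_{n+1},t_n]$, unless $\eta$ belongs to
$$P_n=\{(\sigma,\tau):\varepsilon\sigma_n/2\leqslant\sigma\leqslant2\sigma_n,\ \|\tau\|\leqslant2^{1-n}\}.$$
Indeed, only term $n$ varies on this interval. It is constant if $\|\eta\|_n\geqslant2$, and it increases at a rate of at most $\varepsilon/2$ if $\sigma\leqslant\varepsilon\sigma_n/2$.

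Thus the support function decreases strictly in $s$ except on the sets $P_n$. When $(\sigma_n)$ decreases slowly, these sets form a very thin cusp.

In the next theorem the unconstrained problem is (P) with $C=X$, $G\equiv\{0\}$ and $E=Z$.

THEOREM 5.1. *Let $\operatorname{int}D\neq\emptyset$, and let $\nu$ be a nonzero finite Borel measure on $\Omega$. If $m=2$, assume that $\nu$ is concentrated on a countable set. Then there are a Euclidean space $X$, a Lipschitz map $F:X\rightrightarrows Y$ with nonempty convex compact values, and a convex $C^1$ function $\Psi:Y\to\mathbb R$ that is nonnegative on $F(X)$, with the following property. For $\nu$-almost every $p$ the unconstrained problem has a Hartley properly efficient point $(x_0,y_0)$ at which the rule fails and*
$$W(x_0,y_0)=\{p\},\qquad\Psi(y_0)=0,\qquad\nabla\Psi(y_0)=\zeta_p.$$

*Proof.* (i) *Accessible sets of weights.* We first find countably many compact sets $A_j\subset\Omega$ that cover $\nu$-almost all of $\Omega$, and on each of them a continuous field of orthogonal matrices $R_p$, such that
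$$p+\sigma R_pe_1\notin A_j\quad\forall p\in A_j,\ 0<\sigma\leqslant1.\tag{5.3}$$
For $m=2$ take singletons.

For $m\geqslant3$ let $\nu'$ be the projection of $\nu$ onto the first two coordinates. Csörnyei's theorem [5] states that for every measurable $U\subset\mathbb R^2$ there is a Borel family of lines whose union $L_U$ satisfies $\nu'(L_U)=\nu'(U)$, and which contains lines in a residual set of directions through each point of $U$. Let $U$ run over the rational open discs, and put
$$\Sigma=\mathbb R^2\setminus\bigcup_U(L_U\setminus U).$$
This set has full $\nu'$-measure. By Baire's theorem, each point of $\Sigma$ lies on a line common to the families of all the discs that contain it. That line meets $\Sigma$ nowhere else.

Let $A\subset\Omega$ be a compact set projecting into $\Sigma$. The pairs $(p,R)$ with $p\in A$ and $p+\sigma Re_1\notin A$ for $0<\sigma\leqslant1$ form a $G_\delta$ set with nonempty fibres over $A$. The Jankov–von Neumann selection theorem, Lusin's theorem and inner regularity now give the sets $A_j$.

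By compactness,
$$\omega_j(r):=\min\{\rho_{A_j}(p+\sigma R_pe_1):p\in A_j,\ r\leqslant\sigma\leqslant1\}>0\quad(0<r\leqslant1).$$
Choose $(\sigma_n)$ as in (5.1), decreasing so slowly that for each $j$ we have $\omega_j(\varepsilon\sigma_n/2)>2^{1-n}$ for all large $n$. For those $n$,
$$(p+R_pP_n)\cap A_j=\emptyset\quad\forall p\in A_j.\tag{5.4}$$
Let $\Phi$ be the map of Example 5.1 for this sequence.

(ii) *The supporting hypersurface.* Since $d\in\operatorname{int}D$, there is a bounded interval $I$ with $\operatorname{cl}\Omega\subset I^{m-1}$. Let $(r_l)_{l\geqslant1}$ be dense in $I$ and avoid the atoms of the marginals of $\nu$. Choose $\delta_l>0$ with
$$\nu\{p:\min_i|p_i-r_l|\leqslant\delta_l\}\leqslant2^{-l}.$$
Choose $\alpha_l\in(0,2^{-l}]$ such that $\alpha_l\leqslant2^{-l}t_n$ for the finitely many $n$ with $\sigma_n\geqslant\delta_l$. The function
$$\gamma(\theta)=\sum_{i=1}^{m-1}\sum_{l\geqslant1}\alpha_l|\theta_i-r_l|$$
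is Lipschitz, and it is strictly convex on $I^{m-1}$.

For $\nu$-almost every $p$, no coordinate $p_i$ equals any $r_l$, and by the Borel–Cantelli lemma $\min_i|p_i-r_l|>\delta_l$ for large $l$. At such a point $\gamma$ is differentiable. Put
$$y(p)=\big(\nabla\gamma(p),\ \gamma(p)-\langle p,\nabla\gamma(p)\rangle\big),$$
so that $\theta\mapsto\langle\zeta_\theta,y(p)\rangle$ is the tangent affine function of $\gamma$ at $p$. For large $n$, the inequality $|p_i-r_l|\leqslant\sigma_n$ forces $\delta_l\leqslant\sigma_n$, and hence $\alpha_l\leqslant2^{-l}t_n$. All other terms of $\gamma$ are affine on $p+\sigma_nB$. So for large $n$,
$$p+\sigma_nB\subset\Omega,\qquad\gamma(\theta)-\langle\zeta_\theta,y(p)\rangle\leqslant2(m-1)\sigma_nt_n\leqslant\varepsilon t_n\quad\forall\theta\in p+\sigma_nB.\tag{5.5}$$
Replace the sets $A_j$ by countably many compact subsets that still cover $\nu$-almost all of $\Omega$, and renumber them. We may then assume that (5.4) and (5.5) hold for all $p\in A_j$ and all $n\geqslant n_j$. The map $y(\cdot)$ is bounded, and it is continuous on $A_j$.

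Put
$$\Psi(y)=\max_{\theta\in\operatorname{cl}\Omega}[\langle\zeta_\theta,y\rangle-\gamma(\theta)].$$
This function is convex and Lipschitz, and it is $C^1$ because the maximizer is unique. It satisfies $\Psi(y+rd)=\Psi(y)+r$, $\Psi(y(p))=0$ and $\nabla\Psi(y(p))=\zeta_p$.

(iii) *The objective.* For $p\in A_j$ define a linear map of $Y$ by $T_p(\xi,r)=(R_p\xi,\,r-\langle p,R_p\xi\rangle)$. The triples $a=(j,y(p),T_p)$ form a closed subset $K$ of a Euclidean space $X'$. For such $a$ put
$$F_0(a,s)=y(p)+T_p\Phi(\bar s),\qquad\bar s=\min\{s,t_{n_j}\}.$$
The points $y(p)$, the maps $T_p$ and the sets $\Phi(s)+\varepsilon sd$ are uniformly bounded. Also $T_pd=d$, and triples with different $j$ are at distance at least one. Hence $F_0$ is Lipschitz on $K\times\mathbb R$. Its support function is
$$c_{F_0}(\zeta_\theta,(a,s))=\langle\zeta_\theta,y(p)\rangle+\psi(R_p^{-1}(\theta-p),\bar s).\tag{5.6}$$
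This is at least $\gamma(\theta)$ for a suitable $\theta\in\Omega$. If $s\leqslant0$, take $\theta=p$. If $\bar s\in[t_{n+1},t_n]$ with $n\geqslant n_j$, take $\theta=p+\sigma_{n+1}R_pe_1/2$ and use (b) and (5.5). So $\Psi\geqslant0$ on the values of $F_0$.

We extend $F_0$ by Whitney's operator [15, Chapter VI, §2]. It consists of a locally finite partition of unity $(\beta_i)$ on $X'\setminus K$ and of points $a_i\in K$ with $\|a_i-a\|\leqslant\mathrm{const}\cdot\rho_K(a)$ on the support of $\beta_i$. The formula $\sum_i\beta_i(a)f(a_i)$ extends any Lipschitz function $f$ on $K$, and multiplies its Lipschitz constant by at most a fixed factor. On $X=X'\times\mathbb R$ put $F(a,s)=F_0(a,s)$ for $a\in K$, and
$$F(a,s)=\sum_i\beta_i(a)F_0(a_i,s)+L\rho_K(a)d\quad\text{for }a\notin K.$$
Passing to support functions shows that $F$ is Lipschitz. For large $L$, comparison with a nearest point of $K$ shows that $\Psi\geqslant0$ on $F(X)$. Moreover, $F(X)$ lies in the sum of a bounded set and $\mathbb R_+d$.

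(iv) *Failure of the rule.* Fix $p\in A_j$, and put $a=(j,y(p),T_p)$, $x_0=(a,0)$ and $y_0=y(p)$. By (a) and (5.6), $y_0\in F(x_0)$ and $W=\{p\}$.

For every $p'\in A_j$, (5.4) shows that $R_{p'}^{-1}(p-p')$ lies in no $P_n$ with $n\geqslant n_j$. By (c) and (5.6), the function
$$s\longmapsto c_F(\zeta_p,(a',s))+\varepsilon s/2$$
is therefore nonincreasing on $(-\infty,t_{n_j}]$ for every $a'\in K$ with first coordinate $j$. Near $a$ the extension uses only such points, so the same holds for every $a'\in X'$ near $a$. Consequently each element of $\partial c_F(\zeta_p,x_0)$ has last coordinate at most $-\varepsilon/2$. In (1.2) we must have $\mu=0$ and $\alpha_0>0$, and every $\zeta_j$ is a positive multiple of $\zeta_p$. So (1.2) is impossible for every $k$.

(v) *Proper efficiency.* For $y\in F(X)$, the inequality $\Psi(y)\geqslant0$ gives $\theta\in\operatorname{cl}\Omega$ with
$$\langle\zeta_\theta,y-y_0\rangle\geqslant\gamma(\theta)-\langle\zeta_\theta,y_0\rangle\geqslant0.$$
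Fix a closed ball $B_0\subset\Omega$ about $p$. By strict convexity, the middle expression is at least some $\delta>0$ on $\operatorname{cl}\Omega\setminus B_0$. There is also $b>0$ with $\langle\zeta_p,y-y_0\rangle\geqslant-b$ on $F(X)$. Put $r=\delta/(\delta+b)$. If $\theta\notin B_0$, then $\theta'=(1-r)\theta+rp$ satisfies $\langle\zeta_{\theta'},y-y_0\rangle\geqslant0$.

The set $\Theta'=B_0\cup[(1-r)\operatorname{cl}\Omega+rp]$ is a compact subset of $\Omega$. The closed cone $\{y:\max_{\theta\in\Theta'}\langle\zeta_\theta,y\rangle\geqslant0\}$ thus contains $F(X)+D-y_0$ and meets $-D$ only at $0$. By Lemma 1.1(a), $(x_0,y_0)$ is Hartley properly efficient. □

REMARK 5.1. Let $\operatorname{int}D\neq\emptyset$. For $m=2$, Theorem 5.1 shows that the set $\mathcal E$ of Theorem 4.1 can be forced to contain any given countable subset of $\Omega$. For $m\geqslant3$, it can be forced to have full Lebesgue measure in $\Omega$. For $m=3$, the same example shows that the remainder in (1.3) cannot be weakened to $o(\|y-y_0\|)$ in Theorem 4.2. We do not know whether Theorem 4.2 holds for $m\geqslant4$.
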